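# The Sharp Recovery Threshold of Noisy Low Rank Column-wise Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times q$ matrix of rank $r$ is observed through $m$ noisy Gaussian measurements of each column. We find, with the exact constant, the point at which its column span starts to be recoverable. For equal column norms and a flat spectrum, this point is $q\,m(m+1)=n(r+\mathrm{NSR})^2$, where NSR is the noise-to-signal ratio. Below it every estimator fails, and above it one eigendecomposition succeeds. The result covers every $m\ge1$, every rank $r=o(\sqrt n)$ and every noise level, provided $q\gtrsim n$. We also obtain exact thresholds without incoherence or conditioning assumptions and, in strong noise, the exact sample complexity for every target accuracy.

## I. Introduction

The guarantees for AltGDmin and related solvers of low rank column-wise sensing (LRCS) start from a spectral estimate of the column span. Singh and Vaswani [1] analyze such an initialization in noise and compare it numerically with two others. Their bounds hold up to unspecified constants. This leaves two questions open. Exactly how few measurements, and how much noise, can any method tolerate? Does an efficient method reach that limit? We answer both.

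### A. Problem Setting

Let $X^*=[x_1^*,\dots,x_q^*]=U^*B^*$ have rank $r$. Here $U^*\in\mathbb R^{n\times r}$ has orthonormal columns and $B^*=[b_1^*,\dots,b_q^*]$. We observe $A_k\in\mathbb R^{m\times n}$ and

$$y_k=A_kx_k^*+v_k,\qquad k\in[q].$$

The entries of $A_k$ are $\mathcal N(0,1)$, those of $v_k$ are $\mathcal N(0,\sigma_v^2)$, and all are independent. The values of $r$ and $\sigma_v\ge0$ are known.

Write $\sigma_1^*\ge\dots\ge\sigma_r^*$ for the singular values and $\kappa=\sigma_1^*/\sigma_r^*$. As in [1], put $\mathrm{NSR}=q\sigma_v^2/\sigma_r^{*2}$, and call $X^*$ *$\mu$-incoherent* if $\max_k\|b_k^*\|\le\mu\sigma_1^*\sqrt{r/q}$. The total power and the signal fraction of column $k$ are

$$s_k=\|x_k^*\|^2+\sigma_v^2,\qquad \theta_k=\|x_k^*\|^2/s_k .$$

**Assumption 1.** We let $n\to\infty$, and all other parameters may depend on $n$. We require $r^2/n\to0$, and $s_k>0$ and $m\theta_k\le Cr$ for all $k$.

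The last condition holds whenever $m\le Cr$, and so for every fixed $m$. For equal column norms near the threshold, it amounts to $q\ge cn$.

*Weak recovery* over a class of matrices is *achieved* by a unit-vector estimator $\hat u$ if

$$\liminf_{n}\ \inf_{X^*}\ \mathbb E\|U^{*\top}\hat u\|^2>0 .$$

It is *impossible* if the infimum tends to zero for every estimator. We call $X^*$ *balanced* if its columns have equal norms and $\kappa\le1+(r^2/n)^{1/4}$.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{SD}_2(U,U^*)=\|(I-UU^\top)U^*\|$. The positive constants $c,C$ do not depend on $n$ and may change between uses. "Whp" means with probability tending to one.

### B. Contribution

For any prescribed column norms, we show that the threshold for weak recovery is

$$m(m+1)\sum_{k}\theta_k^2=nr^2 . \tag{1}$$

For balanced matrices this reads

$$q\,m(m+1)=n\,(r+\mathrm{NSR})^2 . \tag{2}$$

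The converse holds for all estimators, whatever their running time. The matching algorithm is spectral and works for every deterministic matrix in the class. Weak recovery in LRCS therefore has no statistical–computational gap in the minimax sense.

Two further results need no knowledge of the column norms.

- Without noise, the threshold over all matrices with nonzero columns is $qm(m-1)=nr^2$. Not knowing the norms costs exactly one measurement per column.
- When $\mathrm{NSR}\gg mr$, reaching subspace error $\epsilon$ over the class studied in [1] takes exactly $q=(1+o(1))\,n\,\mathrm{NSR}^2/(m(m+1)\epsilon^2)$ columns.

**Table I.** Conditions for a nontrivial estimate of the span of a balanced matrix.

| Work | Condition | Range | Lower bound |
|---|---|---|---|
| Truncated spectral initialization [1] | $mq\gtrsim(n+q)(r+\mathrm{NSR})$ | forces $m\gtrsim r+\mathrm{NSR}$ | none |
| Niu et al. [6] | $mq\gtrsim nr$ and $m^2q\gtrsim nr^2$, up to logarithms | $\mathrm{NSR}\asymp r$ | same order |
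| Mondelli–Montanari [9] | exact | $m=r=1$ | exact |
| Troiani et al. [11] | exact for message passing with side information | fixed $m,r$; random signal | first-order methods; a variational formula otherwise |
| **This work** | $qm(m+1)>n(r+\mathrm{NSR})^2$ | Assumption 1 | **exact, all estimators** |

### C. Related Work

Efficient algorithms for LRCS, also called multi-task linear representation learning, appear in [1]–[5], [8]. Niu, Su, Xu and Yang [6] found the minimax rate up to logarithms for well-conditioned matrices at constant noise. Their rate already contains the scaling $qm^2\asymp nr^2$. Cai, Chakraborty and Kpotufe [7] obtained the optimal dependence on the spectrum, for linear regression when $m\gtrsim n$. These results do not identify constants.

Exact thresholds originate in phase retrieval [9], [10], which is the case $m=r=1$ of (2). For fixed $m,r$ and i.i.d. coefficients, LRCS is a sequence multi-index model. For such models, Troiani et al. [11] give a variational formula for the Bayes error and a criterion for message passing to amplify side information. Their criterion, evaluated for spherical coefficients, gives the same number as (2). It does not show that other estimators fail below that number, and multi-index models can have large statistical–computational gaps [15].

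Optimal spectral methods are known for a fixed number of indices and one measurement vector per response [12]–[14]. Our preprocessing is a block version of the one in [9], [13], [14]. What is new here is the converse for all $(m,r)$, and an analysis for deterministic matrices in which $m$, $r$, NSR and $q/n$ may all grow.

The proofs use the conditional second moment method [16], [17], Gordon's inequality [19], Gaussian resolvent calculus [20], and an area argument in the style of [21].

## II. Spectral Algorithm and Guarantees

**Algorithm 1.** The input is $(A_k,y_k)$ and a weight $\eta_k\in[0,1)$ for each $k$.

1. If the column norms are known, set $\tilde y_k=y_k/\sqrt{s_k}$ and $p=m$. Otherwise set $\tilde y_k=\sqrt m\,y_k/\|y_k\|$ and $p=m-1$.
2. Set $M_k=\eta_k(\tilde y_k\tilde y_k^\top-I)$ and $T_k=M_k(I+M_k)^{-1}$.
3. Form $S=\frac1n\sum_kA_k^\top T_kA_k$.
4. Return the top eigenvector $\hat u$ of $S$ and the matrix $U_0$ of its top $r$ eigenvectors.

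Explicitly,

$$T_k=\frac{\eta_k}{1-\eta_k}\left(\frac{\tilde y_k\tilde y_k^\top}{1-\eta_k+\eta_k\|\tilde y_k\|^2}-I\right). \tag{3}$$

Compared with [1], entrywise truncation is replaced by damping of whole columns, and a multiple of $A_k^\top A_k$ is subtracted. Multiplying $S$ by a vector costs $O(mnq)$.

**Corollary 2.1.** Let Assumption 1 hold. In each setting below, suppose that the stated ratio tends to $\lambda\in(0,\infty)$. Then weak recovery is impossible if $\lambda<1$, and Algorithm 1 with suitable weights achieves it if $\lambda>1$.

1. *All rank-$r$ matrices with prescribed column norms.* The ratio is $m(m+1)\sum_k\theta_k^2/(nr^2)$.
2. *All rank-$r$ matrices with nonzero columns of unknown norms, when $\sigma_v=0$.* The ratio is $qm(m-1)/(nr^2)$.
3. *Balanced matrices with a prescribed column norm.* The ratio is $qm(m+1)/(n(r+\mathrm{NSR})^2)$. Here $\lambda>1$ also gives $\limsup_n\sup_{X^*}\mathbb E\,\mathrm{SD}_2(U_0,U^*)<1$.

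Appendix A derives the corollary from the next two theorems. Put $\beta_k=b_k^*/\sqrt{s_k}$ and $D=\frac1q\sum_k\beta_k\beta_k^\top$.

**Theorem 2.2 (Initialization).** Let Assumption 1 hold for a deterministic sequence $X^*$. Suppose that $\max_k\eta_k\le1-c$ and $\frac{p(p+1)}n\sum_k\eta_k^2\to\lambda\in(1,\infty)$.

(a) If $\eta_k=a\theta_k/r$ for a constant $a\in(0,1]$, then $\liminf_n\mathbb E\|U^{*\top}\hat u\|^2>0$.

(b) If $\eta_k=\eta$ for all $k$ and $\eta I\preceq D\preceq C\eta I$, then

$$\mathrm{SD}_2^2(U_0,U^*)\le\frac{1+(m+3)\eta}{\lambda+(m+3)\eta}+o_P(1).$$

**Theorem 2.3 (Converse).** Prescribe the column norms. Let $p=m$, or let $p=m-1$ if the estimator sees only the pairs $(A_k,y_k/\|y_k\|)$. Put $w_k=p(p+1)\theta_k^2/r^2$. Suppose that, for some $\delta>0$,

$$\sum_kw_k\le(1-3\delta)n,\qquad \delta^2n\ge6r^2\max(1,w_1,\dots,w_q).$$

Then there is a distribution of $X^*=U^*B^*$ with these column norms under which every estimator satisfies

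$$\mathbb E\|U^{*\top}\hat u\|^2\le\frac{2r}{\delta\sqrt n}.$$

In strong noise, the error in Theorem 2.2(b) is also optimal.

**Theorem 2.4 (Strong noise).** Fix $\mu\ge1$ and $\kappa>1$. Let $\mathcal X$ be the class of $\mu$-incoherent rank-$r$ matrices with singular values in $[\sigma_*,\kappa\sigma_*]$, and set $\mathrm{NSR}=q\sigma_v^2/\sigma_*^2$. Suppose that

$$\frac{r^2}n\to0,\qquad\frac{\mathrm{NSR}}{mr}\to\infty,\qquad\frac{qm(m+1)}{n\,\mathrm{NSR}^2}\to\lambda\in(0,\infty).$$

Then

$$\inf_{\hat U}\ \sup_{X^*\in\mathcal X}\ \mathbb E\,\mathrm{SD}_2^2(\hat U,U^*)\to\min(1,1/\lambda).$$

Algorithm 1 attains this limit with $\tilde y_k=y_k/\sigma_v$ and $\eta_k=1/(\mu^2\kappa^2r+\mathrm{NSR})$.

The proof is in Appendix D.

### Discussion

By (2), the critical noise level for balanced matrices is $\mathrm{NSR}=\sqrt{qm(m+1)/n}-r$. The main guarantee of [1] requires $m\gtrsim\mathrm{NSR}/\epsilon^2$. Theorem 2.4 gives the exact cost of working with far fewer measurements per column, and this cost does not depend on $\mu$ or $\kappa$.

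For a $\mu$-incoherent matrix, put $\eta=1/(\mu^2\kappa^2r+\mathrm{NSR})$. Then $\sigma_v^2\le s_k\le\sigma_r^{*2}/(q\eta)$, so

$$\eta I\preceq D\preceq(\kappa^2/\mathrm{NSR})\,I. \tag{4}$$

For fixed $\mu,\kappa$, Theorem 2.2(b) therefore applies when $\mathrm{NSR}\ge cr$. Adding independent noise enforces this with $c$ as small as we like. With unknown norms, the threshold for keeping $\mathrm{SD}_2$ away from one thus lies between (2) and

$$qm(m-1)=n(\mu^2\kappa^2r+\mathrm{NSR})^2.$$

We do not close this interval at moderate noise. We also do not claim that the error above the threshold is optimal outside Theorem 2.4.

## III. Proof Outline

This section proves Theorems 2.3 and 2.2 from five lemmas. The first lemma is proved here and the others in Appendices B and C.

### A. The Converse, Theorem 2.3

The exact constant comes from the following inequality. It is an elementary comparison of hypergeometric series, whose sign condition holds because $p$ and $r$ are integers.

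**Lemma 3.1.** Let $p\ge0$ and $r\ge1$ be integers, let $\omega$ be uniform on the unit sphere of $\mathbb R^r$, and let $\|h\|<1$. Then

$$\mathbb E(1-h^\top\omega)^{-p}\le(1-\|h\|^2)^{-p(p+1)/(2r)}.$$

*Proof.* Write $(a)_j$ for the rising factorial. Set $a_1=p/2$, $a_2=(p+1)/2$ and $a_3=r/2$. The odd moments of $h^\top\omega$ vanish, and $\mathbb E(h^\top\omega)^{2j}=\|h\|^{2j}(\frac12)_j/(a_3)_j$. Also $(p)_{2j}=4^j(a_1)_j(a_2)_j$ and $(2j)!=4^j(\frac12)_j\,j!$. The two sides are therefore

$$\sum_j\frac{(a_1)_j(a_2)_j}{(a_3)_j}\frac{\|h\|^{2j}}{j!}\qquad\text{and}\qquad\sum_j\Big(\frac{a_1a_2}{a_3}\Big)_j\frac{\|h\|^{2j}}{j!}.$$

The coefficients compare factor by factor, since for $i\ge0$,

$$(a_3+i)\Big(\frac{a_1a_2}{a_3}+i\Big)-(a_1+i)(a_2+i)=\frac{i\,(r-p)(r-p-1)}{2r}.$$

A product of consecutive integers is nonnegative. ∎

Let $P_0$ be the pure noise model, in which the $y_k\sim\mathcal N(0,s_kI)$ are independent of each other and of the $A_k$. Write $\mathbb E_0$ for its expectation.

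**Lemma 3.2.** Let $\sigma_v>0$, and let $x,x'$ have the norm prescribed for column $k$. Let $L_x$ be the likelihood ratio, relative to $P_0$, of the observed data of that column when $x_k^*=x$. Then $\mathbb E_0L_xL_{x'}=\phi(x^\top x'/s_k)$, where $\phi\ge0$ and

$$\phi(t)+\phi(-t)\le(1-t)^{-p}+(1+t)^{-p}.$$

**Lemma 3.3.** Let $U,U'\in\mathbb R^{n\times r}$ be independent with orthonormal columns, and let one of them be uniformly distributed. Put $Q=U^\top U'$. If $0<\delta<1$ and $\delta n\ge6r$, then

$$\mathbb E\det(I-QQ^\top)^{-(1-\delta)n/2}\le e^{r^2/\delta}.$$

**Proof of Theorem 2.3.**

*The prior.* Draw $U$ uniformly. Independently draw uniform unit vectors $\omega_1,\dots,\omega_q\in\mathbb R^r$, conditioned on

$$\mathcal G=\Big\{\frac rn\sum_kw_k\omega_k\omega_k^\top\preceq(1-2\delta)I\Big\}.$$

Let $X$ have columns $\sqrt{\theta_ks_k}\,U\omega_k$. Before conditioning, the matrix in $\mathcal G$ has mean at most $(1-3\delta)I$. Its expected squared Frobenius deviation is at most $r^2\max_kw_k/n$. Hence $\mathbb P(\mathcal G)\ge1/2$.

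*The second moment.* Assume first that $\sigma_v>0$. Put $L_X=\prod_kL_{x_k}$ and $L=\mathbb E_XL_X$. For an independent copy $X'$, set $Q=U^\top U'$ and $\Lambda=-\log(I-QQ^\top)$.

Keep the conditioning on $X$, and drop it on $X'$ at the cost of a factor 2. The $\omega_k'$ are then independent and symmetric. Lemmas 3.2 and 3.1 give

$$\mathbb E_{\omega_k'}\,\phi(\theta_k\omega_k^\top Q\omega_k')\le\big(1-\theta_k^2\,\omega_k^\top QQ^\top\omega_k\big)^{-\frac{p(p+1)}{2r}}\le\exp\Big(\frac{rw_k}2\,\omega_k^\top\Lambda\omega_k\Big).$$

The last step is Jensen's inequality for $-\log(1-x)$, because $\theta_k^2\omega_k^\top QQ^\top\omega_k$ is a convex combination of $0$ and the eigenvalues of $QQ^\top$.

On $\mathcal G$, the product over $k$ is at most $\exp((1-2\delta)n\operatorname{tr}\Lambda/2)$. Since $\|Q\|_F^2\le\operatorname{tr}\Lambda$, Lemma 3.3 yields

$$\mathbb E_{X,X'}\Big[e^{\delta n\|Q\|_F^2/2}\,\mathbb E_0L_XL_{X'}\Big]\le2e^{r^2/\delta}. \tag{5}$$

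*From the second moment to estimation.* Let $\tilde{\mathbb E}$ denote expectation over the data and two independent posterior draws $X,X'$. Their joint density, relative to $P_0$ and two copies of the prior, is $L_XL_{X'}/L$. So the left side of (5) equals $\tilde{\mathbb E}[L\,e^{\delta n\|Q\|_F^2/2}]$. The quantity $\tilde{\mathbb E}\log L$ is a relative entropy and hence nonnegative. Jensen's inequality gives

$$\tilde{\mathbb E}\|Q\|_F^2\le\frac2{\delta n}\Big(\frac{r^2}\delta+\log2\Big)\le\frac{4r^2}{\delta^2n}.$$

If $\bar P$ is the posterior mean of $UU^\top$, then $\tilde{\mathbb E}\|Q\|_F^2=\mathbb E\|\bar P\|_F^2$. Every estimator with $\|\hat u\|\le1$, randomized or not, therefore satisfies

$$\mathbb E\|U^\top\hat u\|^2=\mathbb E\,\hat u^\top\bar P\hat u\le\mathbb E\|\bar P\|_F\le\frac{2r}{\delta\sqrt n}.$$

*The case $\sigma_v=0$.* Keep the same prior and add noise. This only lowers the $w_k$, so the bound holds at every positive noise level. It passes to zero noise for continuous estimators with values in the unit ball. These approximate every estimator in $L^2$. ∎

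### B. The Initialization, Theorem 2.2

It suffices to prove each claim along a further subsequence of any given subsequence. Columns with $\eta_k=0$ are omitted. In both parts of the theorem, Assumption 1 implies $m\eta_k\le C$; in part (b), use $r\eta\le\operatorname{tr}D\le\max_k\theta_k$.

*1) Scalar functions.* The moments of $\|\tilde y_k\|^2$ give

$$\mathbb EM_k=0,\qquad\mathbb E\operatorname{tr}M_k^2=p(p+1)\eta_k^2,\qquad\mathbb E\operatorname{tr}M_k^3\le(m+3)\eta_k\,\mathbb E\operatorname{tr}M_k^2. \tag{6}$$

Indeed, $\mathbb E\operatorname{tr}M_k^3/\eta_k^3$ equals $m(m^2+3m+4)$ when $p=m$, and $m(m-1)(m-2)$ when $p=m-1$.

Counting eigenvalues with multiplicity, define

$$\nu_n=\frac1n\sum_k\mathbb E\sum_{x\in\operatorname{spec}M_k}x^2\delta_x.$$

These measures live on $[-1+c,\infty)$, have mass tending to $\lambda$, and have bounded first moments by (6). Pass to a weak limit $\nu$, which has mass $\lambda$. On $\Omega=\mathbb C\setminus((-\infty,-c]\cup[1,\infty))$ define

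$$\psi(g)=\int\frac{\nu(dx)}{1+(1-g)x},\qquad\zeta(g)=\frac1g-(1-g)\psi(g)\quad(g\ne0).$$

For $0<g<1$, the function $h_g(x)=g/(1+(1-g)x)$ lies in $(0,1)$. It increases from $0$ to $1$ with positive derivative in $g$. Since $g\psi(g)=\int h_g\,d\nu$ and $\lambda>1$, there is a unique $g_*\in(0,1)$ with $g_*\psi(g_*)=1$. Moreover $\zeta(g_*)=1$, and

$$-g^2\zeta'(g)=1-\int h_g^2\,d\nu>0\qquad(0<g\le g_*). \tag{7}$$

Fix $g_*<g_2<g_1<1$ such that $\zeta'<0$ on $(0,g_1]$. With $z_i=\zeta(g_i)$ we have $z_1<z_2<1$.

*2) Block decomposition.* Stack the $A_k$ into a matrix $A$, and let $T=\operatorname{diag}(T_1,\dots,T_q)$. Then $-I/c\preceq T\prec I$. Complete $U^*$ to an orthogonal matrix $[U^*,U_\perp]$ and set

$$G=AU^*,\qquad H=AU_\perp,\qquad J=TG/\sqrt n,\qquad F(g)=T(I-gT)^{-1}.$$

The matrix $H$ is standard Gaussian and independent of $(G,T)$. In this basis, the blocks of $S$ are

$$S_{11}=G^\top TG/n,\qquad S_{21}=H^\top J/\sqrt n,\qquad S_{22}=H^\top TH/n.$$

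Define

$$\psi_k(g)=\frac1n\mathbb E\operatorname{tr}\big[M_k^2(I+(1-g)M_k)^{-1}\big],\qquad\Psi(g)=\sum_k\psi_k(g)\frac{\beta_k\beta_k^\top}{\eta_k}.$$

Then $\sum_k\psi_k\to\psi$ locally uniformly on $\Omega$. Consequently,

$$\tfrac1r\operatorname{tr}\Psi\to\psi/a\ \text{ in part (a)},\qquad\|\Psi-\psi D/\eta\|\to0\ \text{ in part (b)}. \tag{8}$$

**Lemma 3.4.** In probability, uniformly on compact subsets of $\Omega$,

$$\tfrac1n\operatorname{tr}F(g)\to-(1-g)\psi(g),\qquad\big\|\tfrac1nG^\top F(g)G-\Psi(g)+(1-g)\psi(g)I\big\|\to0.$$

We have $F(0)=T$, $F'(0)=T^2$ and $\Psi(0)\succeq0$. The lemma, (8) and Cauchy's formula therefore give, whp,

$$\operatorname{tr}T^2\le Cn,\qquad S_{11}\succeq-CI,\qquad\|J\|_F^2\le Cr,\qquad\text{and in part (b)}\quad\|J\|\le C. \tag{9}$$

**Lemma 3.5.** Let $K(z)=\frac1nH(zI-S_{22})^{-1}H^\top$.

1. $\lambda_{\max}(S_{22})\le z_1+o_P(1)$.
2. Let $V$ have $r$ orthonormal columns and depend only on $(G,T)$. Then
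$$\big\|V^\top[K(\zeta(g))-g(I-gT)^{-1}]V\big\|\to0$$
in probability, uniformly on compact subsets of a complex neighbourhood of $(0,g_1)$.

Let $Z(z)=zI-S_{11}-J^\top K(z)J$ be the Schur complement, so that $U^{*\top}(zI-S)^{-1}U^*=Z(z)^{-1}$. Choose $V$ whose range contains that of $J$. Since $T+gT^2(I-gT)^{-1}=F(g)$, the two lemmas give

$$Z(\zeta(g))=g^{-1}I-\Psi(g)+E_1+J^\top E_2J,\qquad\|E_1\|+\|E_2\|=o_P(1), \tag{10}$$

locally uniformly in that neighbourhood.

*3) Proof of Theorem 2.2(a).* By (8)–(10),

$$\tfrac1r\operatorname{tr}Z(z_2)\to1/g_2-\psi(g_2)/a<0.$$

Whp $z_2I-S_{22}\succ0$, so the top eigenvalue $z$ of $S$ exceeds $z_2$. Write $\hat u=(u_1,u_2)$ in blocks. The eigenvector equations give

$$u_2^\top(zI-S_{22})u_2=u_2^\top S_{21}u_1=u_1^\top(zI-S_{11})u_1.$$

Hence, whp, $(z-\frac{z_1+z_2}2)\|u_2\|^2\le(z+C)\|u_1\|^2$. Since $z>z_2>z_1$, this bounds $\|u_1\|=\|U^{*\top}\hat u\|$ below by a positive constant. ∎

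*4) Proof of Theorem 2.2(b).* For $d\in[1,C]$, let $g_{(d)}\in(0,g_*]$ solve $d\,g\psi(g)=1$. These points form a compact segment on which $(g\psi)'>0$ and $\zeta'<0$. Both $g\psi$ and $\zeta$ are thus injective in a thin complex neighbourhood of the segment.

In that neighbourhood, take a contour around the segment whose image under $\zeta$ lies in $\{\operatorname{Re}z>z_2\}$. On this contour, $|g^{-1}-d\psi(g)|\ge c$ uniformly in $d$.

Let $\Pi$ project onto the eigenvectors of $S$ whose eigenvalues lie inside the image contour. Integrating $Z(z)^{-1}$ and using (8)–(10) gives $U^{*\top}\Pi U^*=f(D/\eta)+o_P(1)$ in operator norm. Here $f(d)$ is the residue

$$f(d)=\frac{-g^2\zeta'(g)}{1+d\,g^2\psi'(g)}\bigg|_{g=g_{(d)}}.$$

Now use (7), the equation $d\int h_g\,d\nu=1$, and the identity $(1-g)g^2\psi'(g)=\int(gh_g-h_g^2)\,d\nu$. At $g=g_{(d)}$ they give

$$f(d)=(1-g)\,\frac{1-\int h_g^2\,d\nu}{1-d\int h_g^2\,d\nu}\ \ge\ 1-g_*.$$

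So $\Pi$ has rank at least $r$ whp. By interlacing, $\lambda_{r+1}(S)\le\lambda_{\max}(S_{22})$. It follows that, whp, $\Pi=U_0U_0^\top$ and

$$\lambda_r(S)-\lambda_{r+1}(S)\ge c,\qquad\mathrm{SD}_2^2(U_0,U^*)\le g_*+o_P(1). \tag{11}$$

Finally, pass to a subsequence on which $(m+3)\eta\to\gamma$. By (6) and Fatou's lemma, the mean of $\nu/\lambda$ is at most $\gamma$. Jensen's inequality gives

$$1=g_*\psi(g_*)\ge\frac{g_*\lambda}{1+(1-g_*)\gamma},$$

that is, $g_*\le(1+\gamma)/(\lambda+\gamma)$. ∎

## Appendix A. Proof of Corollary 2.1

*Achievability.* Fix $a<1$ with $a^2\lambda>1$ and take $\eta_k=a\theta_k/r$. Theorem 2.2(a) holds for every sequence of matrices, so it holds uniformly over each class. In item 2 we use $p=m-1$ and $\theta_k=1$, so no norms are needed. In item 3, the common value $\theta$ of the $\theta_k$ satisfies $\theta/r=(1+o(1))/(r+\mathrm{NSR})$, and $\|rD/\theta-I\|\to0$. Theorem 2.2(b) therefore applies as well.

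*Impossibility.* Assumption 1 gives $w_k\le C$, so Theorem 2.3 applies for large $n$ with a fixed $\delta$. At least $cn$ columns are nonzero, so the prior has rank $r$ almost surely. This proves item 1.

For item 3, Chebyshev's inequality gives $\|\frac rq\sum_k\omega_k\omega_k^\top-I\|=O_P(r/\sqrt n)$. A matrix drawn from the prior is thus balanced whp.

For item 2, take the prior with unit columns and $p=m-1$. Multiply column $k$ by $e^{t_k}$, where the $t_k$ are independent and uniform on $[-N,N]$. Let $N\to\infty$ with $n$ fixed. Replacing every $\log\|y_k\|$ by an independent uniform variable on $[-N,N]$ then changes the joint law of $U^*$ and the data by $o(1)$ in total variation. Every estimator thus performs like a randomized estimator that sees only the $A_k$ and the directions of the $y_k$. Theorem 2.3 covers these. ∎

## Appendix B. Proofs for the Converse

**Proof of Lemma 3.2.** Measure $x$ and $x'$ with the same $A_k$ and independent noises, and divide by $\sqrt{s_k}$. The results $y,y'$ are jointly Gaussian, with identity covariances and cross-covariance $tI$, where $t=x^\top x'/s_k$. Averaging the product of the two likelihood ratios over $A_k$ gives the joint density of the two observations relative to $P_0\otimes P_0$. We must integrate this density along the diagonal.

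For full observations, each coordinate contributes

$$\int\frac{e^{-y^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,\sqrt{2\pi}\,e^{y^2/2}\,dy=\frac1{1-t}.$$

So $\phi(t)=(1-t)^{-m}$, an identity familiar from regression [18].

For directions, integrate out the two radii and rescale them by $\sqrt{1-t^2}$. This gives $\phi(t)=(1-t^2)^{m/2}\,\mathbb Ee^{tRR'}$, with $R,R'$ independent $\chi_m$ variables. Since $\mathbb ER^{2j}=2^j(m/2)_j$, the even part of $\phi$ is

$$(1-t^2)^{m/2}\,{}_2F_1(\tfrac m2,\tfrac m2;\tfrac12;t^2).$$

Apply Euler's transformation ${}_2F_1(a,b;d;x)=(1-x)^{d-a-b}\,{}_2F_1(d-a,d-b;d;x)$. With $p=m-1$, the even part becomes

$$(1-t^2)^{-p/2}\sum_j\frac{t^{2j}}{(2j)!}\prod_{i=0}^{j-1}(p-2i)^2.$$

Now $(p-2i)^2\le p^2+4i^2$. With these larger factors, the series solves $(1-t^2)f''-tf'=p^2f$ and equals $\cosh(p\arcsin t)$. This is at most $\cosh(p\operatorname{artanh}t)$. Finally, $(1-t^2)^{-p/2}\cosh(p\operatorname{artanh}t)$ is the even part of $(1-t)^{-p}$. ∎

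**Proof of Lemma 3.3.** The determinant has Wilks' distribution. It is a product of independent $\mathrm{Beta}(a_i,r/2)$ variables with $a_i=(n-r-i+1)/2$, $i\in[r]$ [22, Sec. 8.4]. Put $s=(1-\delta)n/2$. The logarithm of the $(-s)$-th moment of factor $i$ is

$$\log\frac{\Gamma(a_i-s)\,\Gamma(a_i+r/2)}{\Gamma(a_i)\,\Gamma(a_i+r/2-s)}=\int_0^s\!\!\int_0^{r/2}(\log\Gamma)''(a_i-s+u+u')\,du'\,du.$$

We have $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$, and $a_i-s-1\ge\delta n/4$. Each of the $r$ logarithms is therefore at most $r/\delta$. ∎

## Appendix C. Proofs for the Initialization

**Proof of Lemma 3.4.** The $k$-th block of $F(g)$ is

$$F_k=M_k(I+(1-g)M_k)^{-1}=M_k-(1-g)M_kF_k.$$

Hence $\mathbb E\operatorname{tr}F_k=-(1-g)n\psi_k(g)$.

Let $\bar y_k=y_k/\sqrt{s_k}$. Gaussian regression gives

$$G_k:=A_kU^*=\bar y_k\beta_k^\top+N_k(I-\beta_k\beta_k^\top)^{1/2},$$

with $N_k$ standard Gaussian and independent of $\bar y_k$. Under both normalizations, $\mathbb E[\bar y_k\bar y_k^\top\mid\tilde y_k]=\tilde y_k\tilde y_k^\top$. Therefore

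$$\mathbb E\,G_k^\top F_kG_k=(\mathbb E\operatorname{tr}F_k)\,I+\mathbb E\operatorname{tr}(F_kM_k)\,\beta_k\beta_k^\top/\eta_k.$$

This identifies both means.

For $g$ in a compact subset of $\Omega$, the map $x\mapsto x/(1+(1-g)x)$ is uniformly Lipschitz on $[-1+c,\infty)$. So $F_k$ is a combination of $I$ and $\tilde y_k\tilde y_k^\top$ with coefficients of modulus at most $C\eta_k$. It follows that

$$|\operatorname{tr}F_k|\le C\eta_k(m+\|\tilde y_k\|^2),\qquad\|G_k^\top F_kG_k\|_F\le C\eta_k\big(\|G_k\|_F^2+\|G_k^\top\tilde y_k\|^2\big).$$

Their $L^2$ norms are at most $C\eta_km$ and $C\eta_k(mr+m^2\theta_k)\le C\eta_kmr$. The columns are independent and $\sum_k\eta_k^2m^2\le Cn$. The two normalized sums thus have mean squared deviations at most $C/n$ and $Cr^2/n$. Cauchy's integral formula makes these bounds uniform on compact sets. ∎

**Proof of Lemma 3.5.** Condition throughout on $(G,T)$ with $\operatorname{tr}T^2\le Cn$. Almost surely $T$ is invertible.

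*Item 1.* We use Gordon's theorem [19] in the following form. Suppose that two centered Gaussian arrays $Y_{ij},Y'_{ij}$ have equal covariances when the first indices agree, and that those of $Y$ are at least those of $Y'$ otherwise. Then, for any constants $d_{ij}$, the variable $\max_i\min_j(Y_{ij}+d_{ij})$ is stochastically at most $\max_i\min_j(Y'_{ij}+d_{ij})$.

Split $x=x_++x_-$ along the positive and negative eigenspaces of $T$. Then

$$n\lambda_{\max}(S_{22})=\max_{\|u\|=1,\,x_+}\ \min_{x_-}\ \big(2x^\top Hu-x^\top T^{-1}x\big).$$

Take independent standard Gaussians $\xi_0\in\mathbb R$, $\xi$ of the dimension of $x$, and $\xi'\in\mathbb R^{n-r}$. Compare

$$Y=x^\top Hu+\|x\|\xi_0\qquad\text{and}\qquad Y'=\xi^\top x+\|x\|\,\xi'^\top u.$$

Their covariances differ by $(\|x\|\|x'\|-x^\top x')(1-u^\top u')\ge0$, which vanishes when $u=u'$. The theorem applies with first index $(u,x_+)$, after discretizing balls and letting their radii grow.

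Next, $2\|x\|\,\xi'^\top u\le\|\xi'\|^2/g_1+g_1\|x\|^2$. Since $T\prec I$, the matrix $T^{-1}-g_1I$ has the same positive and negative eigenspaces as $T$. Its inverse is $F(g_1)$. Optimizing over $x$, and restricting to $\{\xi_0\ge0\}$, we obtain

$$\mathbb P\big(n\lambda_{\max}(S_{22})>t\big)\le2\,\mathbb P\big(\|\xi'\|^2/g_1+\xi^\top F(g_1)\xi\ge t\big).$$

The variable on the right has variance $O(n)$. By Lemma 3.4 its mean is $n(z_1+o_P(1))$. This proves item 1.

*Item 2.* First fix $g$ of small modulus with $-\pi/3<\arg g<-\pi/6$. Then $z=\zeta(g)$ has $\operatorname{Im}z\ge1/(3|g|)$. Put

$$R=(zI-S_{22})^{-1},\qquad\hat g=\tfrac1n\operatorname{tr}R,\qquad\bar g=\mathbb E\hat g.$$

Both $\|R\|$ and $|\bar g|$ are at most $3|g|$, so $|\bar g|\,\|T\|\le1/2$. For real unit vectors $x,x'$, differentiation in $H$ gives

$$\|\nabla\hat g\|_F\le\frac{2\|TH\|_F}{n^2},\qquad\|\nabla(x^\top Kx')\|_F\le\frac{\|H^\top x\|+\|H^\top x'\|}n+\frac{2\|TH\|\,\|H^\top x\|\,\|H^\top x'\|}{n^2}.$$

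We have $\mathbb E\|TH\|_F^2\le Cn^2$ and $\mathbb E\|TH\|^4\le C(\|T\|_F+\sqrt n\|T\|)^4\le Cn^2$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\hat g\le C/n^2$ and $\operatorname{Var}(x^\top Kx')\le C/n$. Hence

$$\mathbb E\|V^\top(K-\mathbb EK)V\|_F^2\le Cr^2/n\to0. \tag{12}$$

Gaussian integration by parts in the left factor $H$ of $K$ gives

$$(I-\bar gT)\,\mathbb EK=\bar gI+T\mathcal E,\qquad\mathcal E=\mathbb E[(\hat g-\bar g)K]+n^{-2}\,\mathbb E[HR^2H^\top].$$

Testing against fixed unit vectors and using Cauchy–Schwarz shows that $\|\mathcal E\|\le C/n$.

Multiply by $T(I-\bar gT)^{-1}$ and take traces. We have $\operatorname{tr}(TK)=z\operatorname{tr}R-(n-r)$, and the term containing $\mathcal E$ has modulus at most $C\|\mathcal E\|\operatorname{tr}T^2\le C$. With Lemma 3.4,

$$z\bar g=1-\bar g(1-\bar g)\psi(\bar g)+o_P(1).$$

The number $g$ solves the same equation exactly. Subtracting gives $|z|\,|\bar g-g|\le C|\bar g-g|+o_P(1)$. Since $|z|$ is large, $\bar g\to g$. Hence $\|\mathbb EK-g(I-gT)^{-1}\|\to0$, and (12) proves the claim in the sector.

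To extend it, consider the open set of $g\in\Omega\setminus\{0\}$ with $\zeta(g)\notin(-\infty,z_1]$. One of its components contains both $(0,g_1)$ and the sector, since $\zeta(g)=1/g+O(1)$ near zero. Whp $\|H^\top V\|\le2\sqrt n$. By item 1, the matrix function in the claim is therefore analytic and bounded, whp, on each compact subset of that component. Pass to almost surely convergent subsequences and apply Vitali's theorem to its bilinear forms in arbitrary unit vectors. This gives locally uniform convergence in operator norm. ∎

## Appendix D. Proof of Theorem 2.4

**Upper bound.** Only $\lambda>1$ needs proof. Let $\eta=1/(\mu^2\kappa^2r+\mathrm{NSR})$, so that $m\eta\to0$. Inequality (4) holds on $\mathcal X$, so Theorem 2.2(b) with $p=m$ gives $\mathrm{SD}_2^2\le1/\lambda+o_P(1)$. That version of $S$ uses the unknown $s_k$. We compare it with the matrix $S'$ built from $y_k/\sigma_v$.

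Put $\tau=\mu^2\kappa^2r/\mathrm{NSR}$. Then $1\le s_k/\sigma_v^2\le1+\tau$ and $m\tau\to0$. By (3),

$$S'-S=\frac1n\sum_kd_k\,a_ka_k^\top,\qquad a_k=\frac{A_k^\top y_k}{\|y_k\|},\qquad0\le d_k\le C\tau\min(1,\eta\|\bar y_k\|^2).$$

Fix a unit vector $u$ and let $t_k=u^\top x_k^*/\sqrt{s_k}$. Then $a_k^\top u=t_k\|\bar y_k\|+\sqrt{1-t_k^2}\,\xi_k$, with $\xi_k$ standard Gaussian and independent of $\bar y_k$. This variable has bounded sub-Gaussian norm because $mt_k^2\le m\tau$. So $Y_k=d_k(a_k^\top u)^2$ satisfies

$$|\mathbb EY_k-\mathbb Ed_k|\le C\tau\eta m^2t_k^2,\qquad\mathbb EY_k^j\le j!\,(C\tau)^j(m\eta)^2\quad(j\ge2).$$

Also $\sum_kt_k^2\le Cq\eta$ and $q(m\eta)^2\le Cn$. Bernstein's inequality and a $1/4$-net of the sphere show that, whp, $S'-S$ is within $C\tau$ of a multiple of $I$. By the gap in (11) and the Davis–Kahan theorem, $S'$ has the same limiting error as $S$.

**Lower bound.** Draw $U$ uniformly, and take an infinite sequence of independent uniform unit vectors $\omega_k\in\mathbb R^r$. Let $x_k^*$ be the multiple of $U\omega_k$ with squared norm $(1+\epsilon_n)r\sigma_*^2/q$. If $\epsilon_n\downarrow0$ slowly, the first $q$ columns form a matrix in $\mathcal X$ whp.

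Let $\theta$ be the common signal fraction, and now put

$$\eta=\theta/r,\qquad\chi=\tfrac12r\eta^2m(m+1),\qquad k(\ell)=\lfloor\ell nr/(2\chi)\rfloor.$$

Then $m\theta\to0$, $\chi\to0$ and $q=k(\lambda+o(1))$.

Let $\mathcal D_k$ be the data of the first $k$ columns. Let $\rho_k$ be the largest value of $\mathbb E\|\hat U^\top U\|_F^2/r$ over estimators based on $\mathcal D_k$. It is nondecreasing in $k$. Apply Theorem 2.2(b) with weights $a\eta$ and let $a\uparrow1$. This gives

$$\liminf_n\rho_{k(\ell)}\ge\rho_*(\ell):=(1-1/\ell)_+. \tag{13}$$

Since $\mathrm{SD}_2^2\ge1-\|\hat U^\top U\|_F^2/r$, it remains to show that $\limsup_n\rho_q\le\rho_*(\lambda)$.

*Step 1: information in one column.* For a standard Gaussian $m\times r$ matrix $W$, let $\Delta(W)=\eta(WW^\top-rI)$. This is a sum of $r$ independent centered matrices. By (6), $\mathbb E\operatorname{tr}\Delta^2=2\chi$ and $\mathbb E\operatorname{tr}\Delta^3=o(\chi)$.

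Consider one column, with measurement matrix $A$, normalized response $\bar y$, and $G=AU$. Let $1+\varphi$ be the density of $(\bar y,G)$ relative to the product of its marginals, and let $\mathbb E_0$ refer to that product. Lemmas 3.2 and 3.1 give

$$\mathbb E_0\varphi^2\le(1-\theta^2)^{-m(m+1)/(2r)}-1=(1+o(1))\chi.$$

The quartic polynomial $f=\frac12\operatorname{tr}[(\bar y\bar y^\top-I)\Delta(G)]$ satisfies $\mathbb E_0f^2=\mathbb E_0\varphi f=\chi$. Hence $\mathbb E_0(\varphi-f)^2=o(\chi)$. Gaussian hypercontractivity gives $\mathbb E_0f^4\le C\chi^2$. With $\varphi_-=\max(-\varphi,0)\le1$, it follows that

$$\mathbb E_0\varphi^2\varphi_-\le2\big(\mathbb E_0f^4\,\mathbb E_0\varphi^2\big)^{1/2}+2\,\mathbb E_0(\varphi-f)^2=o(\chi).$$

The inequality $(1+\varphi)\log(1+\varphi)\le\varphi+\frac12\varphi^2(1+\varphi_-)$ now bounds the mutual information:

$$I(\bar y;G)\le(1+o(1))\chi/2.$$

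*Step 2: information added by a new column.* Let $\hat U$ attain $\rho_k$. Let $(A,\bar y)$ belong to column $k+1$, and put $W=A\hat U$ and $Q=\hat U^\top U$. The matrix $W$ is standard Gaussian and independent of $Q$, and

$$\mathbb E[\bar y\bar y^\top\mid W,Q]=I+\eta\big(WQQ^\top W^\top-\|Q\|_F^2I\big).$$

Averaging over $Q$ and over right rotations of $W$ gives $\mathbb E[\bar y\bar y^\top\mid WW^\top]=I+\rho_k\Delta(W)$.

By the chain rule, the added information is $h(\bar y\mid A,\mathcal D_k)-h(\bar y\mid G)$, where $h$ is differential entropy. The first term is at most $h(\bar y\mid WW^\top)$, and Gaussians maximize entropy for given second moments. Using $\log(1+x)\le x-x^2/2+x^3/3$, we get, uniformly in $k$,

$$I(U;\mathcal D_{k+1})-I(U;\mathcal D_k)\le I(\bar y;G)+\tfrac12\mathbb E\log\det(I+\rho_k\Delta(W))\le\frac\chi2\big(1-\rho_k^2+o(1)\big).$$

Summing over $k$, for every fixed $\ell_0>1$,

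$$\frac4{nr}I(U;\mathcal D_{k(\ell_0)})\le\int_0^{\ell_0}\big(1-\rho_{k(\ell)}^2\big)\,d\ell+o(1). \tag{14}$$

*Step 3: the area argument.* Apply the Donsker–Varadhan inequality to $-\frac{(1-\delta)n}2\log\det(I-QQ^\top)$. With Lemma 3.3 and Jensen's inequality,

$$I(U;\mathcal D_k)\ge I(U;\hat U)\ge-\frac{(1-\delta)nr}2\log(1-\rho_k)-\frac{r^2}\delta.$$

By (13), and since $\delta$ is arbitrary, the left side of (14) is at least $2\log\ell_0-o(1)$. On the other hand, $\int_0^{\ell_0}(1-\rho_*^2)\,d\ell=2\log\ell_0+1/\ell_0$. Therefore

$$\limsup_n\int_0^{\ell_0}\big(\rho_{k(\ell)}^2-\rho_*(\ell)^2\big)\,d\ell\le1/\ell_0. \tag{15}$$

Suppose that $\rho_q\ge\rho_*(\lambda)+c$ along a subsequence. By monotonicity of $\rho_k$ and continuity of $\rho_*$, the integrand in (15) is eventually bounded below by a positive constant on a fixed interval to the right of $\lambda$. Elsewhere its lower limit is nonnegative by (13). Fatou's lemma then contradicts (15) for large $\ell_0$. ∎
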